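# A relocating heap defense with logarithmic leakage per vulnerable buffer against Heartbleed-like attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much data a zero-day buffer over-read can disclose in total when the defender may move buffers and place guard pages. Reads are forward and contiguous, and rewriting a buffer counts as a new allocation. Suppose that at most $M$ words are live in a heap of $H\ge 2M$ words, and that $\tau$ words are allocated during the life of a vulnerable buffer. We give a deterministic allocator, with logarithmically many guards and amortized copying, under which any number of over-reads of length at most $\ell$ from this buffer disclose**

$$O\Big(\frac{\ell M}{H}\Big[\min\Big\{1,\frac{\tau\log M}{M}\Big\}+\log\Big(1+\frac{\tau}{M}\Big)\Big]\Big)$$

**words, none of them older than the buffer. The allocator knows neither $\ell$, $\tau$ nor the buffer. We prove lower bounds for all defenses that act by placing buffers and guards, including randomized ones that learn from faults. For $H=O(M)$, polynomial lifetimes and $K\le M^{1-\Omega(1)}$ guards, the bound is optimal up to a constant factor at all but an arbitrarily small fraction of the dyadic pairs with $H/\tau\le\ell\le H/K$. Over a polynomial range of lifetimes, every allocator that does not move buffers leaks linearly in $\tau$.**

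***Index Terms*—Buffer Over-read Attacks, Guard Pages, Memory Allocation, Lower Bounds**

## I. Introduction

A buffer over-read returns whatever the allocator has stored after a vulnerable buffer. It modifies nothing and can be repeated, so an attack such as Heartbleed [2] may accumulate data long before it is noticed. Bounds checking removes the flaw at the price of checking memory accesses. We consider defenses that leave accesses unchecked and control only the heap layout.

Existing defenses of this kind fall into two groups. The first randomizes placement or inserts inaccessible guard pages, and leaves each buffer where it was allocated. Examples are DieHard [3], DieHarder [4], Guarder [5] and HeapTherapy [6]. Their probabilistic guarantees concern individual accesses or exploit attempts. The second group adapts over time. Hu, Chen, Zhu and Liu [1] reshuffle the heap in every defense cycle and choose guards with a bandit algorithm.

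Hu et al. observe that a defense which works for one over-read length can fail for another. They ask for one defense whose damage stays below a known curve for every attack script. Their answer assumes independent, identically distributed lengths, and it measures damage through counts of faults and guards. It does not bound the data disclosed. In fact, each reshuffle gives the vulnerable buffer new neighbors.

We ask their question for the disclosed data itself: how low can the curve be? Two difficulties arise. The allocator must reuse freed memory without repeatedly refilling the cells behind a long-lived buffer. It must also do this for every read length at once.

Our defense, called Cascade, passes buffers through a chain of first-in first-out queues separated by guards. Young buffers are spaced widely apart. An old buffer changes queues only when the move reclaims a fixed fraction of the space involved.

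**Contribution.** In the model of Section II we prove the following.

1. Cascade achieves the bound in the abstract on every execution, for arbitrary buffer sizes and adaptive attackers. It also runs with any fixed positive memory overhead (Theorem 1).
2. Both logarithms in the bound are necessary at almost all scales, in the range stated in the abstract (Theorems 2 and 3, Corollary 2). In that range, randomization, fault feedback and polynomially many guards gain only a constant factor.
3. Non-moving allocators leak linearly over a range of lifetimes where Cascade leaks logarithmically (Theorem 4). Cascade's copying cost is within a factor $O(\log\log M)$ of what its guarantee requires with $M^{1-\Omega(1)}$ guards (Theorem 5).

The guarantee is per vulnerable buffer, and it adds up over several such buffers. The results are mathematical and the constants are not optimized.

Several ingredients have precedents. Grouping by age comes from generational garbage collection [7], and chains of queues appear in Beltway [8]. Archipelago [9] spaces objects apart and compacts cold ones. Work on memory reallocation [10], [11] bounds space and copying, without counting the neighbors that a buffer acquires. Nomad [12] limits co-residency leakage in clouds by migration. Lemma 3 below is a form of the known principle that a sequence is locally homogeneous at most scales [13], [14]. To our knowledge, the cumulative leakage bounds proved here are new.

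Section II gives the model. Sections III and IV describe Cascade and its memory layout. Section V compares it with all other defenses, and Section VI concludes. Proofs are in Appendix A. Logarithms have base 2, and $\log^+x=\max\{0,\log x\}$.

## II. Background and Problem Statement

### A. Heartbleed-like Attacks

In Heartbleed, the server copies an attacker-chosen number of bytes from a buffer without checking its size. The reply contains the memory following that buffer. We retain this contiguous form of access and make no statistical assumption about the requests.

### B. Problem Statement

*1) Server:* The heap has $H\ge M$ cells, each holding one word. A *workload* allocates and frees buffers of positive integer sizes, with at most $M$ words live at any time. Each buffer occupies consecutive cells. Overwriting a buffer with new data is treated as a free followed by an allocation. Freed and vacated cells are zeroed. Allocator metadata is stored outside this heap and is not counted in $H$.

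Time is measured in allocated words, and $N$ denotes the total. The *age* of a buffer is the number of words allocated from that buffer onward, including its own. Its *lifetime* is the number of words allocated after it and before it is freed.

*2) Defense Action:* After each operation, the defender places the live buffers and at most $K\ge1$ guards. It may move buffers, as in [1], and this happens atomically between reads. A guard is a marker between two cells, and the end of the heap counts as one. An implementation needs at most two pages of address space per guard, including alignment.

The defender may randomize. It observes allocations and frees, and it learns everything about a read that meets a guard. It has no other information about the vulnerable buffer or the future workload.

*3) Attack Model:* An over-read of length $\ell$ from a live buffer $u$ returns the $\ell$ cells after the end of $u$, stopping at the first guard. The attacker may issue any number of reads between operations.

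*4) Damage:* The damage is the number of distinct allocated words ever returned. A word is identified by its buffer and offset, so moving it does not make it a new word.

*5) Problem Formulation:* A *scenario* fixes a workload, a vulnerable buffer and a schedule of reads in advance. For a defense $\varphi$, let $D_\varphi(\ell,\tau)$ be the supremum of its expected damage over scenarios with read lengths at most $\ell$ and a vulnerable lifetime at most $\tau$. We seek one defense that makes $D_\varphi(\ell,\tau)$ small for all positive integers $\ell,\tau$.

Our upper bound holds on every execution, so it also covers attackers who see the layout and control the workload. Our lower bounds use scenarios with one-word buffers.

## III. Defense Design

### A. Cascade Algorithm

Fix $0<\varepsilon\le1$ with $\varepsilon^2M\ge32$, and an integer $\sigma\ge1$. Let $T=2^q$ be the largest power of two not exceeding $\varepsilon^2M/16$. Put

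$$\theta=\frac1{1+\varepsilon},\qquad T_r=T(1+\varepsilon)^{r/2}\ \ (r\ge0),\qquad \lambda_i=\Big\lceil\frac{T}{q2^i}\Big\rceil\ \ (0\le i<q).$$

Cascade maintains *young queues* $Y_0,\dots,Y_{q-1}$ and *old queues* $Q_0,Q_1,\dots$. Each queue is stored contiguously, oldest buffer first, in a region that ends with a guard.

A buffer of size $z$ has a *slot* of $\sigma\lambda_i z$ cells in $Y_i$, and of $\sigma z$ cells in an old queue. Its data occupies the last $z$ cells of the slot, and the rest is zero. A freed buffer becomes *dead* and keeps its zeroed slot until explicitly discarded.

The *volume* of a set of buffers is their total size, including dead buffers. A nonempty prefix of $Q_r$ is *removable* if all its buffers have age at least $T_{r+1}$ and its live volume is at most $\theta$ times its volume.

**Algorithm 1: Cascade**

```
On free(v): zero v and mark it dead.
On allocation:
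1  Put each buffer of age in [2^i, 2^(i+1)), i < q, in Y_i.
2  Append to Q_0, oldest first, the buffers whose age
     has just reached T.   (Steps 1-2 include dead buffers.)
3  if the old queues have total volume > (1+3ε)M:
4      for r = 0, 1, 2, ...:
5          while Q_r has a removable prefix:
6              remove the SHORTEST removable prefix
7              discard its dead buffers
8              append its live buffers, in order, to Q_(r+1)
```

Lines 4–8 are called a *collection*. The new queues are determined first, and the data is then moved as described in Section IV.

The age condition limits the number of queues that a buffer can visit. It also leaves some dead space unreclaimed in every queue. Choosing the shortest prefix makes that space decrease geometrically along the chain.

### B. Mathematical Analysis

**Theorem 1.** *Cascade uses at most $\sigma(1+4\varepsilon)M$ cells and $O(\varepsilon^{-1}\log(M+N))$ guards, and copies at most $(2q+1/\varepsilon)N$ words. Let $u$ be any buffer with lifetime at most $\tau$. For every $\ell$, all over-reads from $u$ of length at most $\ell$ together disclose at most*

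$$\frac{\ell}{\sigma}\left(\min\Big\{1,\frac{q\tau}{T}\Big\}+\frac{2\log^+(\tau/T)}{\log(1+\varepsilon)}\right)\tag{1}$$

*words. They disclose no word allocated before $u$, whatever their length.*

Define

$$B(\ell,\tau)=\frac{\ell M}{H}\left[\min\Big\{1,\frac{\tau\log M}{M}\Big\}+\log\Big(1+\frac\tau M\Big)\right].$$

**Corollary 1.** *Let $H\ge2M$ and $M\ge512$. With $\varepsilon=1/4$ and $\sigma=\lfloor H/(2M)\rfloor$, Cascade has damage $O(B(\ell,\tau))$ for all $\ell,\tau$. An attacker who holds at most $s$ vulnerable buffers at a time obtains $O(s\ell N\log M/H)$ words in total, however often it replaces them.*

*Proof.* Here $T>M/512$, $q\le\log M$ and $\sigma\ge H/(4M)$, so (1) is $O(B)$. For the second claim, $B(\ell,\tau)\le2\ell\tau\log M/H$, and the vulnerable lifetimes sum to at most $sN$. ∎

Neither bound depends on the number of requests. Moreover, a secret allocated before all vulnerable buffers, such as the stored copy of a key loaded at startup, is never disclosed.

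## IV. Memory Allocator Modification

### A. Young Queues

Queue $Y_i$ has a fixed region of $\sigma\lambda_i2^{i+2}$ cells. Slots leave at its front and enter at its back, while the others stay in place. If the back would leave the region, the whole queue is translated to the start of the region.

### B. Old Queues

The old queues share a region of $\sigma\lfloor(1+3\varepsilon)M\rfloor$ cells. After a collection they are packed from the left in the order $\dots,Q_2,Q_1,Q_0$, with guards between them. The unused cells follow $Q_0$, which is the only queue that grows between collections.

The young regions come next, in the order $Y_{q-1},\dots,Y_0$. The whole heap is then in allocation order and data moves only toward lower addresses, so all copying can be done in place.

## V. Evaluation

We evaluate Cascade by proving lower bounds for an arbitrary defense $\varphi$ with $H$ cells and $K\le M$ guards. Such a defense knows $M$ and may copy without limit unless stated otherwise. We consider lengths $\ell\le H/K$, since evenly spaced guards can truncate longer reads.

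### A. Long-lived Buffers

**Theorem 2.** *Let $\tau\ge M$ and $R=1+\lfloor\log(\tau/M)\rfloor$. For all but at most $6\log(HR/M)+33$ of the powers of two $\ell\le H/K$,*

$$D_\varphi(\ell,\tau)\ge2^{-17}\,\frac{\ell M}{H}\,R .$$

*The attack needs at most $R$ reads.*

A defense can thus be tuned to beat the logarithm, but only on a few octaves of lengths. This makes the observation of [1] about changed attack lengths a property of every layout defense.

The exceptions are unavoidable. For one-word buffers and $H=4M$, choose $w\le M$ and form $\lceil M/w\rceil$ columns of $w$ cells, each followed by $w$ zeros. Insert each new buffer at the front of a non-full column, preserving the order of the others. A read of length at most $w$ sees only buffers that were in the column when the vulnerable buffer arrived. The damage is less than $w$ forever. For $w\ge\sqrt R$, this beats order $\ell R$ on the $\Omega(\log R)$ octaves $w/\sqrt R\le\ell\le w$.

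### B. Short-lived Buffers

Let $\Lambda=1+\log(M/K)$. Let $\mathcal G$ be the set of pairs of powers of two $\ell,\tau\ge2$ with $\ell\le H/K$, $\tau\le M$ and $\ell\tau\ge H$. Each coordinate takes at most $\Lambda$ values, and $|\mathcal G|=\Theta(\Lambda^2)$ for large $\Lambda$.

**Theorem 3.** *(a) For all $\ell\le H/K$ and all $\tau$,*

$$D_\varphi(\ell,\tau)\ge\frac{\ell\min\{\tau,M\}}{6H}-\frac12 .$$

*(b) For every $g\ge1$, at most $4000g\Lambda$ pairs in $\mathcal G$ satisfy $D_\varphi(\ell,\tau)\le g\ell\tau/H$.*

**Corollary 2.** *Fix $F\ge2$, $a\ge1$ and $\gamma,\delta\in(0,1)$. Let $2M\le H\le FM$ and $K\le M^{1-\gamma}$. There is $c=c(\gamma,\delta)>0$ such that, for large $M$, every defense satisfies*

$$D_\varphi(\ell,\tau)\ge cB(\ell,\tau)$$

*at all but a fraction $\delta$ of the pairs of powers of two with $H/\tau\le\ell\le H/K$ and $\tau\le M^a$.*

*Proof.* For $\tau\le M$, apply Theorem 3(b) with $g$ a sufficiently small multiple of $\delta\Lambda$. Use $\Lambda\ge\gamma\log M$ and $B\le2\ell\tau\log M/H$. For $\tau>M$ we have $B\le3R\ell M/H$, and Theorem 2 excludes $O(\log\log M)$ of the $\Omega(\log M)$ lengths. ∎

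Even at an exceptional pair, Theorem 3(a) allows an improvement on $B$ by at most a factor $O(\log(M+\tau))$, apart from the additive $1/2$.

### C. Comparison with Non-moving Allocators

**Theorem 4.** *Suppose that $\varphi$ never moves a live buffer, and put $F=H/M$. If $\ell\ge2^{10}F^2$ and $R$ is an integer with*

$$2^9F^2\le R\le\frac{M}{2^{13}F^2K\ell},$$

*then $D_\varphi(\ell,RM)\ge\ell R/(2^{13}F^2)$.*

For constant $F\ge2$, the damage in this range is $\Omega(\ell R)$, while that of Cascade is $O(\ell\log R)$. The theorem allows any randomization and any rule for moving guards in response to faults.

### D. Performance Overhead

For fixed $\varepsilon$, Cascade copies $O(\log M)$ words per allocated word. Nearly this much copying is necessary.

**Theorem 5.** *Let $g$ be a positive integer. Suppose that $D_\varphi(\ell,\tau)\le g\ell\tau/H$ for all $\ell\le H/K$ and $\tau\le M$. During $M$ one-word allocations, the expected number of moves made by $\varphi$ is at least*

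$$M\left(\frac{\log(M/(80K))}{9\log(400g)}-1\right).$$

Cascade has $g=O(\log M)$. For such $g$ and $K\le M^{1-\gamma}$, every defense needs $\Omega(\log M/\log\log M)$ moves per allocation.

If only the long-term guarantee is wanted, the young queues can be omitted and new buffers appended directly to $Q_0$. The proof of Theorem 1 then gives (1) with the minimum replaced by 1, at a copying cost of $1/\varepsilon$ per word.

## VI. Conclusion

When buffers can be moved, the total data disclosed through one vulnerable buffer can be held to a logarithm of its lifetime, for all forward read lengths at once and without detecting the attack. In the range of Corollary 2, no layout defense improves this curve by more than a constant factor on more than a small fraction of scales. The optimal dependence on $\varepsilon$ as $\varepsilon\to0$, and the cost of an implementation, remain open.

## Appendix A

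### A. Proof of Theorem 1

Every queue receives and releases buffers in allocation order. Also, the buffers of age at most $x$ have total volume at most $x$.

**Lemma 1.** *At any time, the buffers of age less than $x$ that have ever entered $Q_r$ have volume at most $\theta^rx$.*

*Proof.* Call these buffers *recent*, with ages measured at the time in question. The claim holds for $r=0$.

Consider any prefix removed from $Q_r$ in line 6. Its proper nonempty prefixes met the age condition but were not removable. Each therefore had live fraction greater than $\theta$. The whole prefix had live fraction at most $\theta$. By subtraction, every nonempty suffix had live fraction at most $\theta$.

The recent buffers in the removed prefix form a suffix. At most a fraction $\theta$ of their volume was thus passed to $Q_{r+1}$. Summing over all removed prefixes and using induction proves the claim. ∎

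**Lemma 2.** *After a collection, the old queues have volume at most $(1+2\varepsilon)M$.*

*Proof.* The buffers in $Q_r$ of age at least $T_{r+1}$ form a prefix, which is not removable. Its volume is therefore at most $1+\varepsilon$ times its live volume. Over all queues, these prefixes contribute at most $(1+\varepsilon)M$. By Lemma 1, the remaining buffers contribute at most

$$\sum_{r\ge0}\theta^rT_{r+1}=\frac{(1+\varepsilon)T}{\sqrt{1+\varepsilon}-1}\le\frac{5T}{\varepsilon}\le\varepsilon M.\qquad∎$$

*Space and guards.* By Lemma 2, the old queues always fit in their region. Queue $Y_i$ has volume less than $2^{i+1}$, so it fills less than half of its region. The young regions have total length

$$\sigma\sum_{i<q}\lambda_i2^{i+2}\le\sigma\sum_{i<q}\Big(\frac{4T}q+2^{i+2}\Big)\le8\sigma T\le\sigma\varepsilon M .$$

Queue $Q_r$ is used only when $T_r\le N$. This gives the bound on guards.

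*Copying.* A word is copied at most $q$ times on entering young queues and $Q_0$. A translation of $Y_i$ copies fewer than $2^{i+1}$ words. More than $2^{i+1}$ words have entered $Y_i$ since the previous translation, or since the start. Translations thus cost at most $qN$ in total.

A collection copies at most $M$ words. By Lemma 2, more than $\varepsilon M$ words enter $Q_0$ between consecutive collections. Collections therefore cost at most $N/\varepsilon$.

*Damage.* A read from $u$ stops at the guard of its queue, so it reaches only buffers younger than $u$. While $u$ is live, each of them has age at most $\tau$.

Data is stored at the end of each slot. Hence, if slots are stretched by a factor $\kappa$, the first $\ell$ cells after a slot boundary cover at most $\ell/\kappa$ data positions, counting those of dead buffers.

While $u$ is in a young queue or in $Q_0$, the slots after it belong to its consecutive successors in allocation order. Its reads therefore reach only initial segments of one fixed sequence, the words allocated after $u$.

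- In $Y_i$, it sees a successor only if $2^i\le\tau$. The segment then has length at most $\ell/(\sigma\lambda_i)\le(\ell/\sigma)\min\{1,q\tau/T\}$.
- In $Q_0$, it sees a successor only if $T\le\tau$. The segment then has length at most $\ell/\sigma$.

The union of these segments is the longest one. This gives the first term of (1).

Now suppose that $u$ is in $Q_r$ with $r\ge1$. Only prefixes leave this queue, so no slot after $u$ is removed while $u$ remains. New slots are added only at the back, and repacking preserves distances within the queue. Throughout its stay, $u$ can thus reach only the first $\ell/\sigma$ words that entered $Q_r$ after it.

Such a word exists during the life of $u$ only if $T_r\le\tau$. At most $2\log^+(\tau/T)/\log(1+\varepsilon)$ indices $r\ge1$ satisfy this condition, which gives the second term. ∎

### B. Tools for the Lower Bounds

We use random scenarios that are independent of the defender's coins. By averaging, their expected damage is a lower bound on $D_\varphi$. All buffers have one word.

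Consider $2^J$ cells. A *block* of length $\ell=2^j$ is an aligned interval of $\ell$ cells. For a set $S$ of cells and a block $I$, let $z_I(S)$ be the smaller of the numbers of points of $S$ in the two halves of $I$. Call $S$ *balanced at* $\ell\ge2$ if $\sum_Iz_I(S)\ge|S|/10$, where the sum is over blocks of length $\ell$.

**Lemma 3.** *Let $X$ be uniform on a nonempty set $S$. Suppose that the block of length $\ell_0$ containing $X$ has entropy at least $\log(2^J/\ell_0)-\Delta$. Then $S$ is unbalanced at no more than $2\Delta$ lengths $\ell>\ell_0$.*

*Proof.* Reveal the binary digits of $X$, most significant first. Each length $\ell>\ell_0$ contributes the conditional entropy of the half containing $X$, given its block of length $\ell$. There are $\log(2^J/\ell_0)$ contributions.

By concavity of the binary entropy $h_2$, each is at most $h_2(\sum_Iz_I(S)/|S|)\le1$. At an unbalanced length it is at most $h_2(1/10)<1/2$. The chain rule gives the claim. ∎

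To handle fault feedback, define the *reference run* by giving the defender the same workload and coins, with no over-reads. The *window* of a buffer is the $\ell$ cells after it, ignoring guards.

**Lemma 4.** *Suppose that at most $R$ reads of length $\ell$ are scheduled. Let $V$ be at most the number of distinct buffers in their windows in the reference run. Let $\pi$ be the probability that some scheduled read would meet a guard in that run. Then the expected damage is at least $\mathbb EV-R\ell\pi$.*

*Proof.* If no scheduled read meets a guard in the reference run, the defender receives no feedback in the real run either. The runs then coincide, and the damage is at least $V$. In all cases $V\le R\ell$. ∎

In any layout, at most $K\ell$ buffers have a window that crosses a guard.

### C. Proof of Theorem 2

If $R\ge M$, the allowed exceptions cover all lengths. Otherwise put $m=\lfloor M/(R+1)\rfloor\ge M/(4R)$.

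*Workload.* There are $m$ independent lanes and $2^R$ rounds. In each round, every lane allocates a buffer of level 0. Whenever a lane contains two buffers of the same level, a fresh fair coin frees one and raises the level of the other by one.

After round $k$, each lane has one buffer at level $h$ for each 1-bit $h$ of $k$. At most $m(R+1)\le M$ buffers are ever live. The total allocation is $m2^R\le M2^{R-1}\le\tau$.

*Attack.* The vulnerable buffer $u^*$ is the final survivor of a uniformly random lane. If it is at level $h<R$ at the end of some round, it is at that level at the end of exactly $2^h$ rounds. For each such level, choose one of these rounds uniformly and read after it. There are at most $R$ reads.

Condition on the reference run through round $k<2^R$, and fix a live buffer $u$ of level $h$. It must win $R-h$ further coin tosses to be a final survivor. Hence

$$\Pr[u=u^*\text{ and a read follows round }k]=\frac1m\,2^{-(R-h)}\,2^{-h}=\frac1{m2^R}.\tag{2}$$

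Summing over rounds and over buffers near guards gives $\pi\le K\ell/m$.

At a read made at level $h$, *credit* each buffer $v$ in the window that has level at most $h$ and never reaches level $h+1$. In the round in which $u^*$ is promoted, all surviving buffers reach level at least $h+1$. Credited buffers are thus freed before the next read, and none is credited twice. Let $V$ be their number.

Given the history and the event in (2), each $v$ in the window with level at most $h$ is credited with probability at least $1/2$. In another lane, it must win at least one independent toss to reach level $h+1$. In the lane of $u^*$, it is certain to be eliminated.

Let $k$ be uniform on $\{0,\dots,2^R-1\}$. Let $P$ count the pairs $(u,v)$ after round $k$ for which $v$ is in the window of $u$ and has level at most that of $u$. We have shown that

$$\mathbb EV\ge\frac{\mathbb EP}{2m}.\tag{3}$$

*Counting pairs.* Pad the heap to $2^J<2H$ cells. Let $S_h$ be the cells occupied at level $h$. Each nonempty $S_h$ has $m$ points, so Lemma 3 applies with $\ell_0=1$ and $\Delta=\log(2H/m)$.

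The expected number of nonempty levels is $R/2$. The expected number of unbalanced pairs (level, length) is therefore at most $\Delta R$. For all but $4\Delta$ lengths $\ell\ge2$, the expected number of unbalanced levels is at most $R/4$. At such a length, $Z=\sum_I\sum_hz_I(S_h)$ satisfies $\mathbb EZ\ge mR/40$.

Count only pairs with $u$ in the left half and $v$ in the right half of one block. By Cauchy–Schwarz,

$$P\ge\sum_I\sum_{h\ge h'}z_I(S_h)z_I(S_{h'})\ge\frac12\sum_I\Big(\sum_hz_I(S_h)\Big)^2\ge\frac{\ell Z^2}{4H}.$$

Jensen's inequality and (3) give $\mathbb EV\ge mR^2\ell/(12800H)$.

If also $\ell\le2^{-15}(m/H)^2H/K$, the loss $RK\ell^2/m$ in Lemma 4 is at most half of this quantity. Then

$$D_\varphi(\ell,\tau)\ge\frac{mR^2\ell}{25600H}\ge2^{-17}\frac{\ell MR}{H}.$$

The last condition excludes at most $2\log(H/m)+16$ further powers of two up to $H/K$. Including $\ell=1$, there are at most $6\log(H/m)+21\le6\log(HR/M)+33$ exceptions. ∎

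### D. Proof of Theorem 3

Allocate $M$ buffers without freeing any. Each attack chooses one buffer, reads once and then frees it. Fault feedback comes too late to matter.

In the resulting layout, replace every guard by $\lfloor H/K\rfloor$ blank cells. The new heap has at most $2H$ cells. For $\ell\le H/K$, the buffers in a window of this heap are exactly those disclosed by the original read.

*(a)* Choose the vulnerable buffer uniformly among the last $p=\min\{\tau,M\}$ buffers. Cut the new heap into at most $3H/\ell$ intervals of length $\ell$. By Cauchy–Schwarz, at least $p^2\ell/(6H)-p/2$ pairs of these buffers share an interval. In each pair, the left buffer discloses the right one. Divide by $p$.

*(b)* Pad the new heap to $2^J<4H$ cells. Let $C_\tau$ be the set of buffers followed by at least $\tau/2$ and fewer than $\tau$ allocations, and put $p=|C_\tau|=\tau/2$. These sets are disjoint for distinct powers of two $\tau$.

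Fix the layout. Let $d(\ell,\tau)$ be the mean number of buffers in the window of a member of $C_\tau$. Call $(\ell,\tau)\in\mathcal G$ *cheap* if $d(\ell,\tau)\le2g\ell\tau/H$. We count cheap pairs in two groups.

**Case 1: $C_\tau$ is unbalanced at $\ell$.** Fix $\tau$, and let $\ell_0$ be its least cheap length, if one exists. Let $c_I$ count the members of $C_\tau$ in a block $I$ of length $\ell_0$. Since $g\ell_0\tau/H\ge1$,

$$\sum_Ic_I^2\le p\,\big(1+2d(\ell_0,\tau)\big)\le\frac{10gp^2\ell_0}{H}.$$

Shannon entropy is at least the negative logarithm of the collision probability. Thus Lemma 3 applies with $\Delta=\log(40g)$. For this $\tau$, at most $1+2\log(40g)\le12g$ cheap lengths are unbalanced.

**Case 2: $C_\tau$ is balanced at $\ell$.** Fix $\ell$. Let $y_I$ count all buffers in the right half of a block $I$ of length $\ell$, and omit blocks with $y_I=0$. We have $\sum_Iz_I(C_\tau)y_I\le p\,d(\ell,\tau)$. For a cheap balanced pair, Cauchy–Schwarz gives

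$$\sum_I\frac{z_I(C_\tau)}{y_I}\ge\frac{(p/10)^2}{p\,d(\ell,\tau)}\ge\frac{H}{400g\ell}.$$

On the other hand, $\sum_\tau z_I(C_\tau)\le y_I$, and there are fewer than $4H/\ell$ blocks. Hence at most $1600g$ values of $\tau$ are cheap and balanced at $\ell$.

Every layout therefore has at most $1612g\Lambda$ cheap pairs. If $D_\varphi(\ell,\tau)\le g\ell\tau/H$, then $\mathbb Ed(\ell,\tau)\le g\ell\tau/H$. By Markov's inequality, this pair is cheap with probability at least $1/2$. There are at most $3224g\Lambda$ such pairs. ∎

### E. Proof of Theorem 4

Use $M$ lanes and $R$ rounds. Each lane independently draws a uniform stopping round in $\{1,\dots,R\}$. Up to and including that round, it allocates one buffer per round. The buffer is freed at the end of its round, except that the last one is *pinned* and remains live.

The vulnerable buffer is the pinned buffer of a uniformly random lane. It is read once in each later round, after the allocations and before the frees. Its lifetime is at most $RM$, and $\pi\le RK\ell/M$.

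Work in the reference run. Cut the heap into at most $2H/\ell$ intervals of length at most $\ell$. Let $\deg(x)$ count the pinned buffers before cell $x$ in its interval. Put

$$j=\frac{\ell}{2^{10}F^2}\ge1,\qquad\Psi=\sum_xe^{-\deg(x)/j}.$$

Buffers never move, so each summand is nonincreasing. Initially $\Psi=H$.

Let $n_k$ count the buffers allocated in round $k$ whose cells have degree at most $j$ before that round's pins. Given the history, the buffers of this round are pinned independently, each with probability $1/(R-k+1)\ge1/R$.

Suppose that one of the $n_k$ buffers has $r$ buffers of this round before it in its interval. Since $r\le\ell\le2jR$, its cell's summand is multiplied in expectation by at most

$$\Big(1-\frac{1-e^{-1/j}}R\Big)^r\le e^{-r/(2jR)}\le1-\frac r{4jR}.$$

That summand was at least $1/e$. By Cauchy–Schwarz, these values of $r$ sum to at least $n_k^2\ell/(4H)-n_k/2$. The total decrease of $\Psi$ is at most $H$, so

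$$\frac1R\sum_k\mathbb En_k^2\le\frac{4H}{\ell}\Big(4ejH+\frac M2\Big)\le\frac{M^2}{16}.$$

It follows that $\sum_k\mathbb En_k\le MR/4$. The expected total allocation is at least $MR/2$. Hence, in expectation, at least $MR/4$ buffers lie in the windows of more than $j$ pinned buffers during their own round.

Let $V$ count the buffers that lie in the window of the vulnerable buffer at the read in their own round. Averaging over the lane gives $\mathbb EV\ge jR/4$. The upper bound on $R$ makes the loss $R^2K\ell^2/M$ in Lemma 4 at most $jR/8$. The damage is therefore at least $jR/8=\ell R/(2^{13}F^2)$. ∎

### F. Proof of Theorem 5

Allocate $M$ buffers without frees or reads. The *gap* of a buffer is its distance to the next buffer on the right, or infinity if there is none. Call the gap *open* if it contains no guard.

Fix an integer $\tau$ with $20K\le\tau\le M/4$. Choose $u$ uniformly among the first $\lceil M/2\rceil$ buffers. Inspect its gap after a uniformly random number in $[\tau,2\tau)$ of further allocations.

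At each time, at most $K$ gaps are not open, and at most $\tau/20$ open gaps exceed $20H/\tau$. There are at least $M\tau/2$ equally likely choices of buffer and time. The inspected gap is in one of these two classes with probability at most

$$\frac{M(K+\tau/20)}{M\tau/2}\le\frac15 .$$

Put $\ell=\lfloor H/(20g\tau)\rfloor$. If the gap is open and at most $\ell$, a read of length $\ell$ at this time discloses a word. Applying the hypothesis with lifetime $2\tau$ bounds the probability of this event by $1/10$; for $\ell=0$ the event is impossible. Thus, with probability at least $7/10$, the gap lies in

$$\big(H/(20g\tau),\ 20H/\tau\big].$$

These intervals are disjoint for $\tau=20K(400g)^k$, $k=0,1,\dots$. The number $s$ of admissible values of $k$ is at least $\log(M/(80K))/\log(400g)$. In expectation, the first $\lceil M/2\rceil$ buffers therefore take at least $0.35sM$ distinct gap values in total.

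The gap of an unmoved buffer changes only if its old or new successor is moved or newly allocated. Each move or allocation thus accounts for at most three new gap values. Consequently

$$3(M+\mathbb E[\text{moves}])\ge0.35sM,$$

and $\mathbb E[\text{moves}]\ge M(s/9-1)$. ∎
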